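# Fast Treatment Personalization without a Trusted Model: The Exact Value of Historical Data in Fixed-Confidence Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent model of patient types can make the search for a new patient's best treatment very short, but the resulting guarantee holds only if the model is right. In practice the model comes from the records of $n$ earlier patients, and these may have missed a rare type. We determine how short the search can be when its error probability must be at most $\delta$ for *every* population. For Gaussian rewards with bounded means, any population and any adaptive logging policy, the optimal expected stopping time equals the value of a linear program, up to $O(\log^{3/4}(1/\delta))$. One algorithm attains this value without knowing the population or the logging policy. We then evaluate the program. If the population happens to have $M$ types, the known-model rate is reached with $\delta^{-2}$ records of at most $\lfloor\log_2M\rfloor+1$ trials each, or with $\delta^{-1}$ long records. In general, neither exponent nor the number of trials can be reduced. For a population spread over a convex body, polynomially many short records give no first-order gain. For records of logarithmic length, the gain is given by an extremal problem for entire functions that extends the Ingster–Donoho–Jin detection boundary.

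## 1 Introduction

Patients with chronic conditions often try several therapies before one is found to suit them, and every unsuccessful trial has a cost. Fixed-confidence pure exploration asks how few trials suffice to name the best therapy with error probability $\delta$. If nothing is known about the patient's mean rewards $\mu$, the answer is $T_{\rm free}(\mu)\log(1/\delta)$ to first order (Garivier and Kaufmann, 2016).

Mwai, Carlsson and Johansson (2023) showed that the search is much shorter when patients fall into finitely many known latent states. Only those states have to be ruled out, and the constant drops to a value $T_{\rm lat}(\mu)$ that can be smaller by an arbitrarily large factor. Their analysis takes the latent model to be exact. They left the case of a learned or misspecified model open, and conjectured that it would call for further assumptions on the rewards or further data.

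The difficulty goes beyond estimation error. A subtype with prevalence $10\delta$ can break the guarantee while leaving almost no trace in the records. The records must therefore certify that certain patients are rare, and the search must rule out whatever the records cannot. We determine exactly how this work is divided.

Our answer is expressed through the *hidden mass* $h(\lambda)$, the largest prevalence that patients with means $\lambda$ could have without the records revealing it. The search must collect $\log(h(\lambda)/\delta)$ nats of evidence against each alternative $\lambda$, and this is enough. When $h(\lambda)\approx\delta^{c(\lambda)}$, the records supply a fraction $c(\lambda)$ of the usual $\log(1/\delta)$ nats. We call $c$ the *credit*. Table 1 lists its values.

| Population | Records | Credit outside the support |
|---|---|---|
| $M$ latent states | every arm a fixed number of times, or $\lfloor\log_2M\rfloor+1$ random arms once each | $\alpha/2$ |
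| $M$ latent states | length proportional to $\log n$ | explicit, between $\alpha/2$ and $\alpha$ |
| $M$ latent states | long, or collected by the learner | $\alpha$ |
| Mixture of low-dimensional convex pieces | every arm a fixed number of times | $0$ on their affine hulls, $\alpha/2$ elsewhere |
| Spread over a convex body | every arm a fixed number of times | $0$ |

Table 1: The credit earned by $n=\delta^{-\alpha}$ records. Credit $0$ gives $T_{\rm free}$. For latent populations, credit $1$ gives $T_{\rm lat}$.

**Main contributions. 1)** We formulate treatment search with historical data under a guarantee that holds for every population (Section 2). **2)** We prove a lower bound on the stopping time, and give one algorithm that matches it for all populations and logging policies (Sections 3–5). **3)** We evaluate the bound for short, logarithmic and long records, with exact constants (Section 6). **4)** We obtain the optimal learning curve of a clinic that starts with no model and collects its own data (Section 6.4).

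## 2 Problem formulation

A patient is a vector $\theta\in\Theta=[0,U]^K$, where $K\ge2$ and $U\ge1$ are known. Each trial of treatment (arm) $a$ gives an independent reward with law $\mathcal N(\theta_a,1)$. A *population* is any probability measure $G$ on $\Theta$, and $E$ denotes its support. We call $G$ *latent* if $E$ consists of finitely many states, each with a unique best arm. We omit the initial context of Mwai et al. (2023). A context with finitely many values is handled by treating each value separately.

### 2.1 Fixed-confidence pure exploration with an unknown population

The learner holds records $Z_1,\dots,Z_n$ of $n\ge3$ patients drawn independently from $G$. Each was treated by the same *logging policy*. This policy may randomize, adapt to the patient's earlier rewards and stop early. It has no other information about the patient and makes at most $m$ trials. The learner knows $m$, but neither $G$ nor the policy.

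Let $P_\theta$ be the law of the record of patient $\theta$, and let $P_G=\int P_\theta\,dG(\theta)$. Whatever the policy, a record $z=(a_1,r_1,a_2,r_2,\dots)$ has likelihood ratio

$$f_\theta(z)=\frac{dP_\theta}{dP_0}(z)=\exp\sum_t\big(r_t\theta_{a_t}-\theta_{a_t}^2/2\big).$$

We write $f_G=\int f_\theta\,dG$.

A new patient $\theta\sim G$ then arrives. A strategy uses the records and the new patient's rewards to choose arms, a stopping time $\tau$ and a recommendation $\hat a$. We call it **$\delta$-PAC** if

$$\mathbb P_G\big(\tau<\infty,\ \theta_{\hat a}<\max_a\theta_a\big)\le\delta\qquad\text{for every population }G.\tag{1}$$

We want to minimize $\mathbb E_G[\tau\mid\mu]$, the expected stopping time when the records come from $G$ and the new patient is $\theta=\mu$. For latent $G$, its average over states is the objective of Mwai et al. (2023). Remark 1 compares (1) with their constraint.

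Throughout, $\ell=\log(1/\delta)$, and $\mu$ has a unique best arm $a^*$, which leads the second best by $\Delta>0$. Put

$$\mathrm{Alt}_a=\{\lambda\in\Theta:\lambda_a\le\max_{b\ne a}\lambda_b\},\qquad \mathrm{Alt}(\mu)=\mathrm{Alt}_{a^*}.$$

For an allocation $\gamma\in[0,\infty)^K$, let $|\gamma|=\sum_a\gamma_a$ and $\mathrm{KL}_\gamma(\mu,\lambda)=\sum_a\gamma_a(\mu_a-\lambda_a)^2/2$. For a credit $c:\Theta\to[0,\infty]$, define

$$T_c(\mu)=\min\big\{|\gamma|:\ \mathrm{KL}_\gamma(\mu,\lambda)\ge1-c(\lambda)\ \ \forall\lambda\in\mathrm{Alt}(\mu)\big\}.\tag{2}$$

Write $T^{(x)}$ for the case where $c=0$ on $E$ and $c=x$ elsewhere. Then $T^{(0)}=T_{\rm free}$. For latent $G$ and $x\ge1$ we have $T^{(x)}=T_{\rm lat}$.

## 3 Lower bound on stopping time

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The **hidden mass** at $\lambda\in\Theta$ is

$$h(\lambda)=\sup\big\{G'(\{\lambda\}):\ G'\text{ is a population and }nH^2(P_{G'},P_G)\le1\big\}.$$

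It depends on $G$, $n$ and the logging policy. The population $G'$ may rearrange all of its other patients to disguise those at $\lambda$.

Let $N_a$ count the plays of arm $a$ on the new patient, and let $\mathrm{err}(\mu)=\mathbb P_G(\tau<\infty,\hat a\ne a^*\mid\mu)$.

**Lemma 1.** *Consider a $\delta$-PAC strategy with $\mathbb E_G[\tau\mid\mu]<\infty$, and let $\gamma_a=\mathbb E_G[N_a\mid\mu]$. For every $\lambda\in\mathrm{Alt}(\mu)$,*

$$\mathrm{KL}_\gamma(\mu,\lambda)\ge(1-\mathrm{err}(\mu))\log\frac{h(\lambda)}\delta-3 .$$

**Proof summary.** We apply the change of measure of Kaufmann et al. (2016) to the population and the new patient at once. Changing the population costs at most one nat. See Appendix A.1.

**Proposition 1.** *For every $G$, $n$, $\delta\in(0,1)$ and logging policy, every $\delta$-PAC strategy satisfies*

$$\mathbb E_G[\tau\mid\mu]\ge(1-\mathrm{err}(\mu))\,T^*(\mu)-12K/\Delta^2,$$

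*where*

$$T^*(\mu)=\min\Big\{|\gamma|:\ \mathrm{KL}_\gamma(\mu,\lambda)\ge\log\frac{h(\lambda)}{\delta}\ \ \forall\lambda\in\mathrm{Alt}(\mu)\Big\}\le\frac{4K\ell}{\Delta^2}.\tag{3}$$

**Proof summary.** A constant number of extra plays and a rescaling make the allocation in Lemma 1 feasible for (3). See Appendix A.1.

The error factor is negligible. By (1), $\mathrm{err}(\mu)\le\delta/G(\{\mu\})$ at every atom of $G$. For general $G$, Markov's inequality gives $\mathrm{err}(\mu)\le\sqrt\delta$ outside a set of $G$-mass $\sqrt\delta$. The bound applies even to strategies tuned to the true population and logging policy.

**Remark 1.** Mwai et al. (2023) require error at most $\delta$ conditionally on each state. If this were required for all states of all populations, however rare, the proof of Lemma 1 would hold with $h\equiv1$, and records would be useless to first order. On the other hand, a strategy satisfying (1) at level $\delta/\ell$ meets their constraint in every state of prevalence at least $1/\ell$. This change of level affects none of our limits.

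## 4 Algorithm

The *Hidden-Mass Explorer* (Algorithm 1) replaces a fitted model by upper bounds on prevalence.

### 4.1 Prevalence bounds

Divide $\Theta$ into small cubes, and split each cube according to membership in $\mathrm{Alt}_1,\dots,\mathrm{Alt}_K$. This gives a partition $\mathcal B$. Fix a point $\lambda_B$ in each cell $B$. With $\mathcal L(G')=\prod_if_{G'}(Z_i)$, set

$$\mathcal C=\big\{G':\mathcal L(G')>e^{-R}\sup\nolimits_{G''}\mathcal L(G'')\big\},\qquad \hat h(B)=\sup_{G'\in\mathcal C}G'(B).\tag{4}$$

Each $\hat h(B)$ is the value of a convex program, because $\log\mathcal L$ is concave. Appendix A.2 specifies the mesh and the radius $R$. Both $|\mathcal B|$ and $R$ are bounded by a polynomial in $m$, $\ell$ and $\log n$ of degree $O(K)$.

### 4.2 Sampling rule

A pilot phase gives a vector $\hat\mu$ of empirical means, clipped to $\Theta$, with best arm $\hat a_0$. The algorithm then plays according to a solution $\hat\gamma$ of

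$$\min\big\{|\gamma|:\ \mathrm{KL}_\gamma(\hat\mu,\lambda_B)\ge\log(\hat h(B)/\delta)\ \ \forall B\subseteq\mathrm{Alt}_{\hat a_0}\big\}.\tag{5}$$

### 4.3 Stopping and recommendation rule

Let $z_t$ be the new patient's record after $t$ trials, and let $q(z_t)=U^{-K}\int_\Theta f_\theta(z_t)\,d\theta$. Arm $a$ is *certified* when

$$\sum_{B\subseteq\mathrm{Alt}_a}\hat h(B)\sup_{\lambda\in B}f_\lambda(z_t)\le\frac\delta2\,q(z_t).\tag{6}$$

**Algorithm 1** (Hidden-Mass Explorer)

1. Compute the bounds (4).
2. Play every arm $N_0=\lceil\ell^{3/4}\rceil$ times, and form $\hat\mu$ and $\hat a_0$.
3. If (5) is feasible with value at most $\ell^2$, play each arm $a$ another $\lceil\hat\gamma_a\rceil$ times.
4. While no arm is certified, play every arm once.
5. Return the certified arm of smallest index.

## 5 Upper bound on the expected stopping time

**Proposition 2.** *(a) Algorithm 1 is $\delta$-PAC for every $\delta\in(0,1)$ and every logging policy. Moreover, with probability at least $1-\delta/2$ over the records, its error probability given the records is at most $\delta/2$.*

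*(b) There are $C$ and $\delta_0>0$, depending only on $K$, $U$ and $\Delta$, with the following property. If $\delta\le\delta_0$ and $m\log n\le\exp(\ell^{2/3})$, then for every population and logging policy,*

$$\mathbb E_G[\tau\mid\mu]\le T^*(\mu)+C\ell^{3/4}.$$

**Proof summary.** With high probability, $\hat h(B)$ is at least the true prevalence $G(B)$, which gives (a). It is also at most $e^{O(\ell^{2/3})}\sup_Bh$, so the value of (5) exceeds that of (3) by at most $O(\ell^{2/3})$. The evidence from the pilot phase absorbs all approximation errors. See Appendices A.2 and A.3.

Propositions 1 and 2 are our main result: **the optimal expected stopping time is $T^*(\mu)+O(\ell^{3/4})$**. This holds at every state of a latent population, and outside a $\sqrt\delta$ fraction of patients for a general one. The condition on $m$ and $n$ holds in every regime considered below.

## 6 The value of historical data

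We now fix $G$ and evaluate $T^*$. For a scale $s\to\infty$, say that $h$ has **exponent $c$ at scale $s$** if every $\lambda\in\Theta$ satisfies:

- (i) $\limsup s^{-1}\log(1/h(\lambda))\le c(\lambda)$;
- (ii) for each $c'<c(\lambda)$ there is a fixed neighborhood of $\lambda$ on which eventually $h\le e^{-c's}$.

**Lemma 2.** *If $h$ has exponent $c$ at scale $\ell$ as $\delta\to0$, then $T^*(\mu)/\ell\to T_c(\mu)$.*

The proof is a compactness argument, given in Appendix A.4.

Call $G$ *regular* if it has the Bernstein–Markov property (Bloom et al., 2015): for each $\eta>0$ there is $C_\eta\ge1$ such that every complex polynomial $P$ satisfies

$$\sup_E|P|\le C_\eta e^{\eta\deg P}\int|P|\,dG.$$

A *convex piece* is a point mass, or a law on a compact convex set whose density with respect to Lebesgue measure on the affine hull is bounded below by a positive constant. Finite mixtures of convex pieces are regular (Appendix A.5). They include latent populations and mixtures of low-rank models.

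A record is *$k$-complete* if every arm was tried exactly $k$ times.

### 6.1 Short records

The extremal function of Siciak (1962) is

$$V_E(\lambda)=\sup\big\{d^{-1}\log|P(\lambda)|:\ d\ge1,\ \deg P\le d,\ \sup\nolimits_E|P|\le1\big\}\in[0,\infty].$$

**Proposition 3.** *Let the records be $k$-complete with $k$ fixed, and let $n\to\infty$.*

*(a) For any $G$, $h=\Omega(n^{-1/2})$ on $\Theta$. If some real polynomial vanishes on $E$ but not at $\lambda$, then $h=O(n^{-1/2})$ uniformly near $\lambda$.*

*(b) For regular $G$, $h$ has exponent $V_E$ at scale $\log n/\log\log n$.*

**Proof summary.** The records determine the moments of $G$ up to degree about $\log n/\log\log n$. Mass can be hidden at $\lambda$ unless a nonnegative polynomial of that degree is much larger at $\lambda$ than on $E$. See Appendix A.5.

**Corollary 1.** *Let $G$ be a finite mixture of convex pieces, let the records be $k$-complete with $k$ fixed, and let $\log n/\ell\to\alpha\in(0,\infty)$. Then $T^*(\mu)/\ell\to T_c(\mu)$, where $c=0$ on the affine hulls of the pieces and $c=\alpha/2$ elsewhere. In particular, the limit is $T^{(\alpha/2)}(\mu)$ if $G$ is latent, and $T_{\rm free}(\mu)$ if some piece has full dimension.*

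Thus polynomially many short records can certify discreteness and low rank, but they cannot certify the boundary of a full-dimensional population. In that case Proposition 3(b) gives credit $\beta V_E$ when $\log n\sim\beta\ell\log\ell$, which is a superpolynomial number of records.

**Remark 2.** Take the two states $\mu=(\Delta,0)$ and $(\Delta,1)$, with $0<\Delta<1$. The constraints defining $T^{(x)}(\mu)$ are

$$\gamma_2\ge2,\qquad \frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}\,\frac{\Delta^2}2\ge1-x.$$

Hence $T^{(x)}=8(1-x)/\Delta^2$ for $x\le1-\Delta^2/2$, and $T^{(x)}=T_{\rm lat}=2$ if and only if $x\ge1$. The threshold $\alpha=2$ is therefore exact. For $\Delta=0.1$, the constant is $800$ with no records, $400$ with $\delta^{-1}$ short records, and $2$ with $\delta^{-2}$ of them.

### 6.2 Records with few treatments

Few patients try every treatment. For latent populations they do not need to.

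**Proposition 4.** *(a) Let $G$ be latent with $M<2^L$ states, where $L\le K$. Let each record contain one trial of each of $L$ distinct arms, chosen uniformly at random. If $\log n/\ell\to\alpha\in(0,\infty)$, then $T^*(\mu)/\ell\to T^{(\alpha/2)}(\mu)$.*

*(b) For every $L\ge1$ and $\epsilon\in(0,1/4)$, there is a latent population with $2^L$ states and $K=L+1$ arms, and a state $\mu$ with $T_{\rm lat}(\mu)\le8K$, such that*

$$T^*(\mu)\ge\frac{\ell-L\log2}{2\epsilon^2}$$

*for every $n$ and every logging policy that uses at most $L$ distinct arms per patient.*

**Proof summary.** For (a), we build a nonnegative polynomial that vanishes exactly on $E$ and whose terms each involve at most $L$ arms. Part (b) is a parity construction. See Appendix A.6.

### 6.3 Records of logarithmic length

Now let the records be $k$-complete with $(\log n)/k\to\kappa\in(0,\infty)$. For $x,y,v\in\mathbb R^K$, define

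$$W(y)=\min\Big\{\kappa,\ \frac\kappa2+\frac{\operatorname{dist}(y,E)^2}4\Big\},\qquad \psi(x)=\max_y\Big\{W(y)-\frac{\|x-y\|^2}2\Big\},$$

and $\Psi(x+iv)=\psi(x)+\|v\|^2/2$. A number $\omega>0$ and an entire function $F$ on $\mathbb C^K$ form an *admissible pair* if $\omega\log|F|\le\Psi$ on $\mathbb C^K$ and $|F|\le1$ on $E$. Put

$$b(\lambda)=\sup\{\omega\log|F(\lambda)|:\ (\omega,F)\text{ admissible}\}.$$

**Proposition 5.** *For regular $G$, $h$ has exponent $b$ at scale $k$. Consequently, if $\log n/\ell\to\alpha\in(0,\infty)$, then $T^*(\mu)/\ell\to T_{\alpha b/\kappa}(\mu)$. If $E$ is finite, then $b=0$ on $E$ and $b=\psi$ elsewhere.*

**Proof summary.** Deconvolving a power of an admissible $F$ gives a statistic that exposes hidden mass. Conversely, if mass cannot be hidden, the Hahn–Banach theorem produces an admissible $F$. See Appendix A.7.

**Remark 3.** Suppose $E$ is finite and its points are at least $2\sqrt{2\kappa}$ apart. Let $u=\operatorname{dist}(\lambda,E)^2/(2\kappa)$. Maximizing along the ray from the nearest state gives

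$$\frac{b(\lambda)}\kappa=\begin{cases}1/2+u,&0<u\le1/4,\\ 1-(1-\sqrt u)^2,&1/4<u\le1,\\ 1,&u>1.\end{cases}$$

This is the detection boundary of Ingster (1997) and Donoho and Jin (2004). For continuous populations, the condition $|F|\le1$ on $E$ accounts for the additional possibility of disguising a subtype by rearranging other patients.

### 6.4 Records collected by the learner

Consider a clinic that treats independent patients from $G$ in sequence. Before each search, with probability $\ell^{-2}$, it *audits* the patient by trying every arm $\lceil\ell^2\rceil$ times. For $\ell\ge1$ this costs at most $2K$ trials per patient in expectation. The clinic runs Algorithm 1 with the earlier audits as its records, and unaudited patients contribute empty records.

**Proposition 6.** *This procedure is $\delta$-PAC for patient $n+1$. If $G$ is latent, $\mu\in E$ and $\log n/\ell\to\alpha\in(0,\infty)$, then the number of trials of that patient, including any audit, satisfies*

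$$\mathbb E_G[\tau\mid\mu]/\ell\to T^{(\alpha)}(\mu).$$

*No $\delta$-PAC strategy has a smaller lower limit, even if it is told the exact means of all $n$ earlier patients.*

**Proof summary.** Audits expose any subtype of prevalence much larger than $\ell^2/n$, and no data can expose prevalence $1/(2n)$. See Appendix A.8.

A clinic with no initial model therefore reaches the known-model rate after $1/\delta$ patients. By Remark 2, no smaller power of $1/\delta$ suffices in general.

## 7 Related work

Optimal allocations for finitely many hypotheses go back to Chernoff (1959). Garivier and Kaufmann (2016) solved the unstructured bandit problem, and Mwai et al. (2023) studied the latent one. Their constants are the endpoints of the family $T^{(x)}$. Jang et al. (2024) and Russo and Pacchiano (2026) control the error averaged over a *known* prior, and find the order of the averaged cost. Agrawal et al. (2023) use offline samples from the same instance, whereas our records come from other instances.

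In regret minimization, latent bandits were introduced by Maillard and Mannor (2014), and Hong et al. (2020, 2022) bound the effect of a given model error. Azar et al. (2013) and Kwon et al. (2022) learn the model under the assumption of finitely many types. Park et al. (2021) learn a Lipschitz constant from earlier tasks. We know of no earlier characterization of the optimal stopping time when the structure must itself be certified from data.

Empirical Bayes methods learn a population from past experiments. Recent work uses them to design new experiments (You, 2026), treats adaptively collected data (Adusumilli et al., 2026), and shows that nonparametric maximum likelihood adapts to discrete populations (Zhang and Volgushev, 2026). Armstrong et al. (2022) study population-averaged coverage that is robust to the prior. Optimizing over a confidence set, as in (4), follows Berger and Boos (1994) and Ignatiadis and Wager (2022). Our analysis of that set uses the moment matching of Ghosal and van der Vaart (2001) and the bracketing argument of Wong and Shen (1995).

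Hidden mass is a Hellinger modulus in the sense of Donoho and Liu (1991). Its duality with linear statistics follows the approach of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The link between maximal atoms and nonnegative polynomials is classical (Akhiezer, 1965), and our $\chi^2$ bound under matched moments follows Wu and Yang (2020). Cai et al. (2007) and Cai and Wu (2014) study sparse contamination of a given null distribution. In Proposition 5 the rest of the population may change as well. The counting step in Proposition 4 is the neighborliness of marginal polytopes, due to Kahle (2010).

## 8 Discussion & conclusion

The speed of latent bandits does not have to rest on trust in a latent model. Given enough records, the same first-order stopping time is available with a guarantee that holds for every population, and we have determined how many records are needed. This answers the question of Mwai et al. (2023) when past and future patients come from the same population: no structural assumption on the means is required, and the data used for learning can also certify what was learned.

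The guarantee still relies on Gaussian noise of known variance, bounded means and logging without unobserved confounding. Correctness holds at every $\delta$, but optimality is asymptotic with $K$ fixed. The radius $R$ is conservative, the partition is exponential in $K$, and we have not evaluated the algorithm empirically. For continuous populations our bounds concern individual patients. The population average can be dominated by near ties (Russo and Pacchiano, 2026), and we do not determine it.

## References

K. Adusumilli, J. Gu, and J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.

S. Agrawal, S. Juneja, K. Shanmugam, and A. S. Suggala. Optimal best-arm identification in bandits with access to offline data. arXiv:2306.09048, 2023.

N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.

T. B. Armstrong, M. Kolesár, and M. Plagborg-Møller. Robust empirical Bayes confidence intervals. *Econometrica*, 2022.

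M. G. Azar, A. Lazaric, and E. Brunskill. Sequential transfer in multi-armed bandit with finite set of models. *NeurIPS*, 2013.

R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *JASA*, 1994.

T. Bloom, N. Levenberg, F. Piazzon, and F. Wielonsky. Bernstein–Markov: a survey. *Dolomites Research Notes on Approximation*, 2015.

T. T. Cai, J. Jin, and M. G. Low. Estimation and confidence sets for sparse normal mixtures. *Annals of Statistics*, 2007.

T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 2014.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

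A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 2001.

J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, and C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020.

J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh, and C. Boutilier. Thompson sampling with a mixture prior. *AISTATS*, 2022.

N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 2022.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

K. Jang, J. Komiyama, and K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*, 2024.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

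T. Kahle. Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie*, 2010.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Tractable optimality in episodic latent MABs. *NeurIPS*, 2022.

O.-A. Maillard and S. Mannor. Latent bandits. *ICML*, 2014.

N. Mwai, E. Carlsson, and F. D. Johansson. Fast treatment personalization with latent bandits in fixed-confidence pure exploration. *TMLR*, 2023.

H. Park, S. Shin, K.-S. Jun, and J. Ok. Transfer learning in bandits with latent continuity. arXiv:2102.02472, 2021.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

A. Russo and A. Pacchiano. The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843, 2026.

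K. Schmüdgen. *The Moment Problem*. Springer, 2017.

J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Transactions of the AMS*, 1962.

D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 1974.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

Z. You. Using prior studies to design experiments: an empirical Bayes approach. arXiv:2602.20581, 2026.

Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

# Appendix

## A Proofs

We write $\boldsymbol\delta_\lambda$ for the point mass at $\lambda$ and $\mathbf 1=(1,\dots,1)$. Two facts are used repeatedly.

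First, $H^2$ is convex. Replacing $G'$ by $G+(G'-G)/x$ therefore shows that, for $x\ge1$,

$$nH^2(P_{G'},P_G)\le x\quad\Longrightarrow\quad h(\lambda)\ge G'(\{\lambda\})/x.\tag{7}$$

In particular, $h(\lambda)\ge\max\{G(\{\lambda\}),1/(2n)\}$.

Second, each $\lambda\in\mathrm{Alt}(\mu)$ has an arm $a\ne a^*$ with $(\mu_{a^*}-\lambda_{a^*})+(\lambda_a-\mu_a)\ge\Delta$. Hence

$$\mathrm{KL}_{\mathbf 1}(\mu,\lambda)\ge\Delta^2/4.\tag{8}$$

### A.1 Lower bound

**Proof of Lemma 1.** Suppose first that $a^*$ is strictly suboptimal under $\lambda$. Take $G'$ with $nH^2(P_{G'},P_G)\le1$ and $G'(\{\lambda\})=\epsilon>0$, and put $G''=(G+G')/2$. If $p$ and $p'$ are densities of $P_G$ and $P_{G'}$, then

$$\mathrm{KL}(P_G\|P_{G''})\le\chi^2(P_G\|P_{G''})=\int\frac{(p-p')^2}{2(p+p')}\le H^2(P_G,P_{G'})\le\frac1n.$$

Compare two experiments. In the first, the records come from $G$ and the new patient is $\mu$. In the second, they come from $G''$ and the new patient is $\lambda$. By Wald's identity, the log-likelihood ratio at time $\tau$ has mean at most $1+\mathrm{KL}_\gamma(\mu,\lambda)$ in the first experiment.

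The event $\{\tau<\infty,\hat a=a^*\}$ has probability $1-\mathrm{err}(\mu)$ in the first experiment. By (1) applied to $G''$, it has probability at most $2\delta/\epsilon$ in the second. The log-sum inequality, applied to this event and to $\{\tau<\infty,\hat a\ne a^*\}$, gives

$$1+\mathrm{KL}_\gamma(\mu,\lambda)\ge(1-\mathrm{err}(\mu))\log\frac{\epsilon}{2\delta}-\log2.$$

Take the supremum over $G'$ and use $1+2\log2<3$.

Every other $\lambda\in\mathrm{Alt}(\mu)$ is a limit of points $\lambda'$ at which $a^*$ is strictly suboptimal. The map $\theta\mapsto P_\theta$ is Hellinger continuous, since $\mathrm{KL}(P_\theta\|P_{\theta'})\le m\|\theta-\theta'\|^2/2$. Moving the atom of $G'$ from $\lambda$ to $\lambda'$ and applying (7) gives $\liminf_{\lambda'\to\lambda}h(\lambda')\ge h(\lambda)$. The inequality therefore passes to the limit. ∎

**Proof of Proposition 1.** By (8) and $h\le1$, the allocation $(4\ell/\Delta^2)\mathbf 1$ is feasible in (3). For the lower bound, we may assume that $\mathbb E_G[\tau\mid\mu]<\infty$ and $\mathrm{err}(\mu)<1$. By Lemma 1 and (8), the allocation $(\gamma+12\Delta^{-2}\mathbf 1)/(1-\mathrm{err}(\mu))$ is feasible. Since $|\gamma|=\mathbb E_G[\tau\mid\mu]$, the claim follows. ∎

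### A.2 Prevalence bounds

Set

$$\rho=\frac1{32n^2},\qquad x_0=\sqrt{2\log\frac{2m}{\delta\rho}},\qquad\Lambda=m(2U+x_0),\qquad J=\lceil U\max(\Lambda,\ell)\rceil.$$

The partition $\mathcal B$ starts from $J^K$ cubes of side $U/J$. Each point lies in all but at most one of the sets $\mathrm{Alt}_a$, so $|\mathcal B|\le(K+1)J^K$. Let $j$ be the least integer with $2e^2/(j+1)!\le\rho$, and put

$$A=(2j+1)^K,\qquad A_0=A|\mathcal B|,$$

$$\mathcal M=\big[(\lceil U\Lambda/\rho\rceil+1)^K(\lceil A_0/\rho\rceil+1)\big]^{A_0},\qquad R=1+\log(8\mathcal M/\delta).$$

Under the assumptions of Proposition 2(b), $\log(RA|\mathcal B|)=O(\log(m\ell\log n))=O(\ell^{2/3})$.

**Lemma 3.** *With probability at least $1-\delta/2$, every $B\in\mathcal B$ satisfies*

$$G(B)\le\hat h(B)\le9RA\sup_{\lambda\in B}h(\lambda).$$

*Proof.* Call a record *typical* if all its rewards have absolute value at most $U+x_0$. Under any population, a record is atypical with probability at most $2me^{-x_0^2/2}=\delta\rho$. For typical $z$,

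$$|\log f_\theta(z)-\log f_{\theta'}(z)|\le\Lambda\|\theta-\theta'\|_\infty\qquad(\theta,\theta'\in\Theta).$$

*Step 1: reduction to few atoms.* Richter's theorem (Schmüdgen, 2017, Chapter 1) states that the integrals of an $A$-dimensional space of integrable functions against a positive measure on a set are reproduced by a positive measure with at most $A$ atoms in that set. Given $G'$, apply it in each cell to the polynomials of degree at most $2j$. This gives a population $\tilde G'$ with the same cell masses and at most $A$ atoms per cell.

For typical $z$, the function $w(\theta)=\log(f_\theta(z)/f_{\lambda_B}(z))$ is a quadratic polynomial with $|w|\le1$ on $B$. Thus $e^w$ is within $e/(j+1)!$ of a polynomial of degree at most $2j$ on $B$, and

$$\Big|\int_Bf_\theta\,d(G'-\tilde G')\Big|\le\frac{2e}{(j+1)!}f_{\lambda_B}G'(B)\le\rho\int_Bf_\theta\,dG'.$$

So $|f_{\tilde G'}-f_{G'}|\le\rho f_{G'}$ on typical records. Adding the atypical records gives

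$$H^2(P_{G'},P_{\tilde G'})\le\int|f_{G'}-f_{\tilde G'}|\,dP_0\le3\rho.\tag{9}$$

*Step 2: brackets.* Move each atom of $\tilde G'$ by at most $\rho/\Lambda$ in sup norm to a fixed grid. Round each weight up to a multiple of $\rho/A_0$. The resulting measure $\nu$ has mass at most $1+\rho$, and there are at most $\mathcal M$ possibilities for it. The *bracket* $u=e^{3\rho}f_\nu$ satisfies $u\ge f_{G'}$ on typical records and $\int u\,dP_0\le e^{4\rho}$.

Let $I_u=\int\sqrt{uf_G}\,dP_0$. Write $u=f_{G'}1_{\rm typ}+u'$, where $u'\ge0$ and $\int u'\,dP_0\le e^{4\rho}-1+\rho\le6\rho$. By Cauchy–Schwarz,

$$I_u\le1-\tfrac12H^2(P_{G'},P_G)+\sqrt{6\rho}\le1-\tfrac12H^2(P_{G'},P_G)+\tfrac1{2n}.\tag{10}$$

*Step 3: a union bound.* By Markov's inequality, with probability at least $1-\delta/32-\delta/8-\delta/8$, all records are typical and every bracket satisfies

$$\prod_i\frac{u(Z_i)}{f_G(Z_i)}<e^R,\qquad\prod_i\sqrt{\frac{u(Z_i)}{f_G(Z_i)}}<e^RI_u^n.$$

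The first inequality gives $G\in\mathcal C$, so $G(B)\le\hat h(B)$.

If $G'\in\mathcal C$, then $\mathcal L(G')>e^{-R}\mathcal L(G)$, so the second inequality gives $I_u^n\ge e^{-3R/2}$ for its bracket. By (10), $nH^2(P_{G'},P_G)\le3R+1$. By (9) and the triangle inequality, $nH^2(P_{\tilde G'},P_G)\le9R$. If $G'(B)>0$, some atom of $\tilde G'$ in $B$ has mass at least $G'(B)/A$. Now (7) gives the upper bound. ∎

### A.3 Upper bound

**Proof of Proposition 2(a).** Condition on records for which Lemma 3 holds. When (6) holds, $\int_{\mathrm{Alt}_a}f_\lambda(z_t)\,dG(\lambda)\le\delta q(z_t)/2$. Let $\mathbb E_0$ denote expectation when the new patient is $\theta=0$. The conditional error probability is at most

$$\sum_{t,a}\mathbb E_0\Big[1\{\tau=t,\hat a=a\}\int_{\mathrm{Alt}_a}f_\lambda(z_t)\,dG(\lambda)\Big]\le\frac\delta2\sum_t\mathbb E_0\big[1\{\tau=t\}q(z_t)\big].$$

The last sum is the probability of stopping when the new patient is uniform on $\Theta$, so it is at most one. Adding the failure probability in Lemma 3 gives (1). ∎

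**Proof of Proposition 2(b).** Implied constants depend only on $K$, $U$ and $\Delta$, and $\delta$ is small in terms of these. For points of $\Theta$,

$$|\mathrm{KL}_\gamma(\theta,\lambda)-\mathrm{KL}_\gamma(\theta',\lambda')|\le U|\gamma|\big(\|\theta-\theta'\|_\infty+\|\lambda-\lambda'\|_\infty\big).\tag{11}$$

*A sufficient condition for stopping.* Let $N$ be the vector of play counts and $\bar r$ the vector of empirical means. Then

$$\log\frac{f_\mu}{f_\lambda}=\mathrm{KL}_N(\mu,\lambda)+\sum_aN_a(\bar r_a-\mu_a)(\mu_a-\lambda_a).$$

Suppose $\|\bar r-\mu\|_\infty\le\epsilon\le1$. The last sum is then at least $-U\epsilon|N|$. Also $f_\theta\ge e^{-2}f_\mu$ when $\|\theta-\mu\|_\infty\le1/|N|$, so $q\ge e^{-2}(U|N|)^{-K}f_\mu$. Hence $a^*$ is certified if, for all $B\subseteq\mathrm{Alt}(\mu)$ and $\lambda\in B$,

$$\mathrm{KL}_N(\mu,\lambda)-\log\frac{\hat h(B)}\delta\ge U\epsilon|N|+K\log(U|N|)+\log(2e^2|\mathcal B|).\tag{12}$$

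*The good event.* Generate each arm's rewards in advance, and take $\epsilon=\ell^{-1/3}$. Let $\mathcal G$ be the event that Lemma 3 holds and that, for every arm $a$ and every $s\ge N_0$, the mean of its first $s$ rewards is within $\epsilon$ of $\mu_a$. Then

$$\mathbb P(\mathcal G^c)\le\delta/2+2K\sum_{s\ge N_0}e^{-s\epsilon^2/2}=O(\ell^{-4}).$$

On $\mathcal G$ we have $\hat a_0=a^*$. Let $\gamma^*$ solve (3), so that $|\gamma^*|=O(\ell)$. Every cell $B\subseteq\mathrm{Alt}(\mu)$ has side at most $1/\ell$ and contains a point $\lambda$ with $h(\lambda)\ge\hat h(B)/(18RA)$. By (11),

$$\mathrm{KL}_{\gamma^*}(\hat\mu,\lambda_B)\ge\mathrm{KL}_{\gamma^*}(\mu,\lambda)-O(\ell^{2/3})\ge\log(\hat h(B)/\delta)-O(\ell^{2/3}).$$

By (8) and (11), $\mathrm{KL}_{\mathbf 1}(\hat\mu,\lambda_B)\ge\Delta^2/8$. Adding $O(\ell^{2/3})$ to each coordinate of $\gamma^*$ therefore makes it feasible for (5). So $|\hat\gamma|\le T^*(\mu)+O(\ell^{2/3})=O(\ell)$, and the plays in step 3 are made.

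After step 3, $N\ge N_0\mathbf 1+\hat\gamma$ and $|N|=O(\ell)$. By (5), (8) and (11), the left side of (12) is at least $N_0\Delta^2/4-O(\ell^{2/3})$. The right side is $O(\ell^{2/3})$. Since $N_0\ge\ell^{3/4}$, the algorithm stops, and $\tau\le T^*(\mu)+O(\ell^{3/4})$ on $\mathcal G$.

*The bad event.* On every outcome, each arm has at most $s_0=N_0+\ell^2+1$ plays after step 3. After $s\ge s_0$ rounds of step 4, all counts lie in $[s,2s]$. Apply (12) with $\epsilon'=\min\{1,\Delta^2/(16KU)\}$ in place of $\epsilon$. Its left side is at least $s\Delta^2/4-\ell$, and its right side is at most $s\Delta^2/8+O(\log s+\ell^{2/3})$. So (12) holds, and the algorithm can continue only if $\|\bar r-\mu\|_\infty>\epsilon'$. This has probability at most $2K\sum_{s'\ge s}e^{-s'\epsilon'^2/2}$.

It follows that $\mathbb E[\tau^2]=O(\ell^4)$. By Cauchy–Schwarz, $\mathbb E[\tau1_{\mathcal G^c}]=O(1)$. ∎

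### A.4 Tools for evaluating the bound

**Proof of Lemma 2.** The minimizers in (3), divided by $\ell$, are bounded. By (i), each of their limit points is feasible in (2). Hence $\liminf T^*/\ell\ge T_c$.

Conversely, let $\gamma$ solve (2) and let $\eta>0$. By (ii), each $\lambda\in\mathrm{Alt}(\mu)$ has a neighborhood on which, eventually,

$$h\le\delta^{\min(c(\lambda),1)-\eta}\qquad\text{and}\qquad\mathrm{KL}_\gamma(\mu,\cdot)\ge1-\min(c(\lambda),1)-\eta.$$

Finitely many of these neighborhoods cover the compact set $\mathrm{Alt}(\mu)$. By (8), $\ell(\gamma+8\eta\Delta^{-2}\mathbf 1)$ is eventually feasible in (3). Let $\eta\to0$. ∎

**Lemma 4.** *Let $\varphi$ be a real statistic of one record with $\sup_\theta\mathbb E_\theta\varphi^2<\infty$, and suppose that $g(\theta)=\mathbb E_\theta\varphi\ge0$ on $\Theta$. Then, for all $\lambda\in\Theta$,*

$$h(\lambda)g(\lambda)\le\int g\,dG+\min\Big\{2\sqrt{\frac{\sup_\theta\mathbb E_\theta\varphi^2}n},\ \ 2\sqrt{\frac{\mathbb E_G\varphi^2}n}+\frac{\sup|\varphi|}n\Big\}.$$

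*Proof.* Let $nH^2(P_{G'},P_G)\le1$, and let $p'$ and $p$ be the two densities. Then

$$G'(\{\lambda\})g(\lambda)\le\int g\,dG'\le\int g\,dG+\int|\varphi|\,|\sqrt{p'}-\sqrt p|\,(\sqrt{p'}+\sqrt p).$$

Cauchy–Schwarz gives the first bound. For the second, first use $\sqrt{p'}+\sqrt p\le2\sqrt p+|\sqrt{p'}-\sqrt p|$. ∎

*Deconvolution.* Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors in $\mathbb R^K$. For a $k$-complete record, the vector of arm averages $Y=\theta+\xi'/\sqrt k$ is sufficient. We write $p_\theta$ for its density and $p_G$ for the mixture. For an entire function $g$ that is real on $\mathbb R^K$, put

$$\check g(y)=\mathbb E\,g(y+i\xi/\sqrt k).$$

This is real by symmetry. The law of $\xi'+i\xi$ is invariant under multiplication by complex numbers of modulus one. Whenever the expectation converges absolutely, the mean value property therefore gives

$$\mathbb E_\theta\,\check g(Y)=\mathbb E\,g\big(\theta+(\xi'+i\xi)/\sqrt k\big)=g(\theta).\tag{13}$$

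For entire $F$, let $F^\#(z)=\overline{F(\bar z)}$. Then $FF^\#$ is entire and equals $|F|^2$ on $\mathbb R^K$.

### A.5 Short records

**Proof of Proposition 3.** Let $\bar\theta$ be the mean of $G$ and let $S=kKU^2$. Jensen's inequality gives $p_G\ge e^{-S/2}p_{\bar\theta}$. Also $\int p_\theta p_{\theta'}/p_{\bar\theta}=\exp(k\langle\theta-\bar\theta,\theta'-\bar\theta\rangle)$. With $\nu=G'-G$, we obtain

$$H^2(P_{G'},P_G)\le\int\frac{(p_{G'}-p_G)^2}{p_G}\le e^{S/2}\sum_{j\ge0}\frac{k^j}{j!}\iint\langle\theta-\bar\theta,\theta'-\bar\theta\rangle^j\,d\nu\,d\nu.\tag{14}$$

The $j$th summand is at most $\|\nu\|^2S^j/j!$, where $\|\nu\|$ is the total variation norm. It vanishes if $G$ and $G'$ have the same moments up to degree $j$.

*(a)* For $G'=(1-\epsilon)G+\epsilon\boldsymbol\delta_\lambda$, (14) gives $H^2\le4\epsilon^2e^{3S/2}$. Hence $h=\Omega(n^{-1/2})$. If $P$ vanishes on $E$ and $P(\lambda)\ne0$, apply Lemma 4 with $g=P^2$ and $\varphi=\check g(Y)$. This statistic is a polynomial in $Y$, so its second moment is bounded on $\Theta$. Thus $hP^2=O(n^{-1/2})$ uniformly on $\Theta$.

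*(b)* Let $s=\log n/\log\log n$ and $\eta\in(0,1)$.

For (i), assume $V_E(\lambda)<\infty$. Put $d=\lceil(1+\eta)s\rceil$ and $\epsilon=e^{-d(V_E(\lambda)+\eta)}/C_\eta$. We claim that some population of the form $G'=\epsilon\boldsymbol\delta_\lambda+(1-\epsilon)G_1$ has the same moments as $G$ up to degree $d$.

The moment vectors of such populations form a compact convex set. If the claim fails, strict separation gives a real polynomial $g_0$ of degree at most $d$ with

$$\epsilon g_0(\lambda)+(1-\epsilon)\min_\Theta g_0>\int g_0\,dG.$$

Then $g=g_0-\min_\Theta g_0$ is nonnegative on $\Theta$, and $\epsilon g(\lambda)>\int g\,dG$. But the definition of $V_E$ and regularity give

$$g(\lambda)\le e^{dV_E(\lambda)}\sup_E|g|\le\epsilon^{-1}\int g\,dG.$$

This contradiction proves the claim. By (14), $H^2(P_{G'},P_G)\le4e^{3S/2}S^{d+1}/(d+1)!\le1/n$ for large $n$. So $h(\lambda)\ge\epsilon$, and letting $\eta\to0$ gives (i).

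For (ii), fix $P$ with $\deg P\le d_0$ and $\sup_E|P|\le1$. Let $j=\lfloor(1-\eta)s/(2d_0)\rfloor$, $d=2jd_0$ and $g=(PP^\#)^j$. Then $0\le g\le1$ on $E$, and $|g(z)|\le(C(1+\|z\|))^d$ with $C$ independent of $n$. By Jensen's inequality and Gaussian moment bounds, for large $n$ and all $\theta\in\Theta$,

$$\mathbb E_\theta\,\check g(Y)^2\le\mathbb E\big|g(\theta+(\xi'+i\xi)/\sqrt k)\big|^2\le(C'd)^d\le n.$$

Lemma 4 gives $h|P|^{2j}\le3$ on $\Theta$. Given $0<c'<V_E(\lambda)$, choose $P$ with $d_0^{-1}\log|P(\lambda)|>c'$. Continuity of $P$ and a small enough $\eta$ give (ii). For $c'\le0$, (ii) follows from $h\le1$. ∎

**Proof of Corollary 1.** On a convex body, $\sup\|\nabla P\|\le C(\deg P)^2\sup|P|$ (Wilhelmsen, 1974). Apply this within the affine hull of a piece of positive dimension. Then $|P|$ is at least half its maximum over the piece on a set whose mass is at least an inverse polynomial in $\deg P$. So every piece is regular, and hence so is a finite mixture of pieces.

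The product of the squared distances to the affine hulls is a polynomial that vanishes exactly on their union. Off this union, Proposition 3(a) gives exponent $\alpha/2$ at scale $\ell$.

Now let $\lambda$ lie in one of the hulls. Either $\lambda\in E$, or some line through $\lambda$ meets $E$ in a set containing a nondegenerate segment. Chebyshev's bound on the growth of polynomials outside a segment then gives $V_E(\lambda)<\infty$. By Proposition 3(b), $\log(1/h(\lambda))=o(\ell)$. Lemma 2 completes the proof. ∎

### A.6 Records with few treatments

**Proof of Proposition 4(a).** Let $\Gamma_a$ be the set of values taken by coordinate $a$ on $E$, and let $\Gamma=\prod_a\Gamma_a$. Let $\mathcal F_L$ be the span of the functions on $\Gamma$ that depend on at most $L$ coordinates.

*A nonzero signed measure $\nu$ on $\Gamma$ that annihilates $\mathcal F_L$ is negative at $2^L$ or more points.* For $L=0$, this holds because $\nu$ has total mass zero. For $L\ge1$, the support contains two points, which differ in some coordinate $a$. The restrictions of $\nu$ to the two corresponding slices $\{\theta_a=v\}$ are nonzero and annihilate $\mathcal F_{L-1}$. The statement follows by induction.

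Consequently, there is $g_1\in\mathcal F_L$ with $g_1=0$ on $E$ and $g_1\ge1$ on $\Gamma\setminus E$. Otherwise, Farkas' lemma would give a nonzero $\nu$ that annihilates $\mathcal F_L$ and is nonnegative off $E$. It would have at most $M<2^L$ negative points.

Write $g_1$ as a linear combination of products of at most $L$ indicators $1\{\theta_a=v\}$. Replace each indicator by a univariate polynomial that agrees with it on $\Gamma_a$ and has zero derivative there. This extends $g_1$ to a polynomial whose gradient vanishes on $\Gamma$. For $\theta\in\Theta$, let $\theta^\circ$ be a nearest point of $\Gamma$. There are constants $C_1,C_2>0$ such that

$$g_1(\theta)\ge g_1(\theta^\circ)-C_1\|\theta-\theta^\circ\|^2,\qquad g_2(\theta):=\sum_a\prod_{v\in\Gamma_a}(\theta_a-v)^2\ge C_2\|\theta-\theta^\circ\|^2.$$

Thus $g=g_1+(C_1+1)g_2/C_2$ vanishes on $E$ and is positive on $\Theta\setminus E$.

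We can write $g=\sum_{|I|=L}g_I(\theta_I)$ with polynomials $g_I$. If a record has arm set $I$ and rewards $Y_I$, put $\varphi=\binom KL\check g_I(Y_I)$, with $k=1$. By (13), $\mathbb E_\theta\varphi=g(\theta)$, and the second moment of $\varphi$ is bounded on $\Theta$. Lemma 4 gives $h=O(n^{-1/2})$ locally uniformly off $E$.

These records can be generated from $1$-complete records. By data processing and Proposition 3(a), $h=\Omega(n^{-1/2})$. On $E$ we have $h(\lambda)\ge G(\{\lambda\})>0$. Lemma 2 now applies. ∎

**Proof of Proposition 4(b).** For $u\in\{0,1\}^{L+1}$, define

$$\theta(u)=\big(1-2\epsilon u_1,\ (1-\epsilon)(1-u_2),\ u_3/2,\dots,u_{L+1}/2\big).$$

Each $\theta(u)$ has a unique best arm. Let $G$ be the law of $\theta(u)$ for $u$ uniform over the vectors of even weight, and let $G'$ be the same for odd weight. Any $L$ coordinates have the same law under $G$ and $G'$. For each possible record $z$, $f_\theta(z)$ depends on at most $L$ coordinates of $\theta$. Hence $P_G=P_{G'}$.

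Take $\mu=\theta(0)$ and $\lambda=\theta(1,0,\dots,0)\in\mathrm{Alt}(\mu)$. Then $h(\lambda)\ge2^{-L}$ and $\mathrm{KL}_\gamma(\mu,\lambda)=2\epsilon^2\gamma_1$, which gives the bound on $T^*$. Every other state of $G$ differs from $\mu$ by at least $1/2$ in some coordinate. So $\gamma=8\cdot\mathbf 1$ is feasible for $T_{\rm lat}(\mu)$. ∎

### A.7 Records of logarithmic length

**Proof of Proposition 5.** We have $\kappa/2\le W\le\psi\le\kappa$. For $x\in E$, $W(y)\le\kappa/2+\|y-x\|^2/4$, so $\psi=\kappa/2$ on $E$. The function $F=1$ is admissible, so $0\le b\le\psi$, with $b=0$ on $E$.

The function

$$\frac{\|y\|^2}2-W(y)=\max\Big\{\frac{\|y\|^2}2-\kappa,\ \max_{\theta\in E}\Big(\frac{\|y\|^2}2-\frac{\|y-\theta\|^2}4-\frac\kappa2\Big)\Big\}$$

is convex. If $x$ is a subgradient at $y$, then $y$ attains the maximum defining $\psi(x)$. So for every $y$ there is an $x$ with

$$\psi(x)+\|x-y\|^2/2=W(y).\tag{15}$$

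Fix $\eta\in(0,1)$, and recall that $n=e^{k(\kappa+o(1))}$.

*Condition (ii).* Let $(\omega,F)$ be admissible, $j=\lfloor(1-\eta)k\omega/2\rfloor$ and $g=(FF^\#)^j$. Then $g\ge0$ on $\mathbb R^K$, $g\le1$ on $E$, and $|g|\le e^{(1-\eta)k\Psi}$ on $\mathbb C^K$. This growth bound justifies (13). It also allows a shift of contour, so for every $x\in\mathbb R^K$,

$$\check g(y)=\Big(\frac k{2\pi}\Big)^{K/2}\int_{\mathbb R^K}g(x+iv)\exp\Big(\frac k2\sum_a(x_a+iv_a-y_a)^2\Big)\,dv.$$

The integrand has modulus at most $\exp\{k(\psi(x)+\|x-y\|^2/2-\eta\|v\|^2/2)\}$. Choosing $x$ as in (15) gives

$$|\check g(y)|\le\eta^{-K/2}e^{kW(y)}\le\eta^{-K/2}e^{k\kappa}.$$

Under $G$, $\operatorname{dist}(Y,E)\le\|\xi'\|/\sqrt k$. Therefore

$$2kW(Y)\le k\kappa+\min\{k\kappa,\|\xi'\|^2/2\}\le(1+\eta)k\kappa+(1-\eta)\|\xi'\|^2/2,$$

and $\mathbb E_G\,\check g(Y)^2\le\eta^{-3K/2}e^{(1+\eta)k\kappa}$. For large $n$, the second bound in Lemma 4 gives

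$$h|F|^{2j}\le e^{\eta k\kappa}\qquad\text{on }\Theta.$$

Given $0<c'<b(\lambda)$, choose an admissible pair with $\omega\log|F(\lambda)|>c'$. Continuity of $F$ and a small enough $\eta$ give (ii).

*Condition (i), step 1: a sufficient condition for hiding.* Let $\mathcal Y=\{y:\operatorname{dist}(y,\Theta)\le2\sqrt\kappa\}$. For large $n$, $P_\theta(Y\notin\mathcal Y)\le1/(4n)$ for all $\theta\in\Theta$.

By compactness, balls of any fixed radius centered in $E$ have $G$-mass bounded below. Integrating over a small ball around a point of $E$ nearest to $y$ gives, for large $n$,

$$p_G(y)\ge\exp\{-k(\operatorname{dist}(y,E)^2/2+\eta)\}\qquad(y\in\mathcal Y).$$

Put $w=e^{-k(W+\eta)}$, and suppose that

$$|p_{G'}-p_G|\le w\quad\text{on }\mathcal Y.\tag{16}$$

Then $(\sqrt{p_{G'}}-\sqrt{p_G})^2\le\min\{w,w^2/p_G\}\le e^{-k(\kappa+\eta)}$ on $\mathcal Y$. Here we use the first term where $W=\kappa$ and the second elsewhere. So (16) implies $H^2(P_{G'},P_G)\le1/n$ for large $n$.

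*Step 2: separation.* Let $\epsilon=e^{-k(b(\lambda)+3\eta)}$. It suffices to show that, for large $n$, some $G'=\epsilon\boldsymbol\delta_\lambda+(1-\epsilon)G_1$ satisfies (16). Suppose that none does.

The functions $(p_{G'}-p_G)/w$ then form a convex subset of $C(\mathcal Y)$ that misses the open unit ball. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal Y$, of total variation one, such that $\int(p_{G'}-p_G)w^{-1}d\nu\ge1$ for all these $G'$. Define the entire function

$$g_0(z)=\Big(\frac k{2\pi}\Big)^{K/2}\int\exp\Big(-\frac k2\sum_a(y_a-z_a)^2\Big)\frac{d\nu(y)}{w(y)}.$$

By the definition of $\psi$, $|g_0|\le Qe^{k\Psi}$, where $Q=(k/2\pi)^{K/2}e^{k\eta}$.

Let $g_1=g_0-\min_\Theta g_0$. Taking $G_1$ to be a point mass at a minimizer of $g_0$ gives $\epsilon g_1(\lambda)\ge1+\int g_1\,dG$. Hence $g=g_1/(1+\int g_1\,dG)$ satisfies

$$g(\lambda)\ge1/\epsilon,\qquad\int|g|\,dG\le1.$$

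Moreover, $g_1=g_0-\int g_0\,dG+\int g_1\,dG$, and $|\int g_0\,dG|\le Qe^{k\kappa/2}\le Qe^{k\Psi}$. So for large $n$,

$$|g|\le2Qe^{k\Psi}+1\le e^{k(\Psi+2\eta)}\quad\text{on }\mathbb C^K.$$

*Step 3: from the mean to the maximum.* On the complex ball of radius $2U\sqrt K$ around the origin, $|g|\le e^{Ck}$ with $C=\kappa+2KU^2+2$. The set $\Theta$ lies in the ball of half that radius. By Cauchy's estimates, the Taylor polynomial $P$ of $g$ of degree $d=\lceil2Ck\rceil$ satisfies $|g-P|\le e^{Ck}2^{-d}\le1$ on $\Theta$. In particular, $\int|P|\,dG\le2$.

Regularity, with parameter $\eta/(3C)$, now gives $\sup_E|g|\le e^{2\eta k}$ for large $n$. Thus $(1/k,\,e^{-2\eta k}g)$ is admissible, and

$$b(\lambda)\ge k^{-1}\log(1/\epsilon)-2\eta=b(\lambda)+\eta.$$

This is a contradiction. So $h(\lambda)\ge\epsilon$ for large $n$, which proves (i). The limit of $T^*/\ell$ follows from Lemma 2, since $k/\ell\to\alpha/\kappa$.

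*Finite support.* Let $\lambda\notin E$, let $y$ attain the maximum defining $\psi(\lambda)$, and let $P$ be a polynomial that vanishes on $E$ with $P(\lambda)=1$. Put

$$\phi(z)=W(y)-\tfrac12\sum_a(z_a-y_a)^2,\qquad F=P\,e^{(1-\eta)\phi/\omega}.$$

For $z=x+iv$, the difference $\Psi-\operatorname{Re}\phi=\psi(x)-W(y)+\|x-y\|^2/2$ is nonnegative and at least $(\|x-y\|^2-\kappa)/2$. Hence

$$\Psi-(1-\eta)\operatorname{Re}\phi\ge\frac\eta2(\kappa+\|v\|^2)+\frac{1-\eta}2(\|x-y\|^2-\kappa)_+\ge c_1(1+\|z\|^2)$$

for some $c_1>0$. This dominates $\omega\log|P|$ when $\omega$ is small, so $(\omega,F)$ is admissible. Since $\omega\log|F(\lambda)|=(1-\eta)\psi(\lambda)$ and $\eta$ is arbitrary, $b(\lambda)=\psi(\lambda)$. ∎

### A.8 Records collected by the learner

**Proof of Proposition 6.** The audits define a logging policy with $m=Kk$, where $k=\lceil\ell^2\rceil$. Proposition 2(a) gives correctness.

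Let $\lambda\notin E$ and $d=\operatorname{dist}(\lambda,E)$. Let $\varphi$ be the indicator that the patient was audited and that $\operatorname{dist}(Y,E)\ge d/2$. Since $k/\log n\to\infty$, eventually $\mathbb E_G\varphi\le1/n$. Also, eventually $\mathbb E_\theta\varphi\ge\ell^{-2}/2$ whenever $\|\theta-\lambda\|\le d/4$. The second bound in Lemma 4 gives $h\le8\ell^2/n$ on this neighborhood.

Together with $h(\lambda)\ge\max\{G(\{\lambda\}),1/(2n)\}$, this shows that $h$ has exponent $0$ on $E$ and $\alpha$ elsewhere, at scale $\ell$. Propositions 1 and 2 and Lemma 2 give the stated limit. The patient's own audit adds $O(1)$ expected trials.

For the converse, let $Z_i$ be the exact mean vector of patient $i$. Any interaction with the earlier patients can be simulated from these records. For alternatives at which $a^*$ is strictly suboptimal, the proof of Lemma 1 does not use the form of the records, and neither does (7).

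Take a sequence of $\delta$-PAC strategies along which $\mathbb E_G[\tau\mid\mu]/\ell$ is bounded, and let $\gamma$ be a limit point of the expected allocations divided by $\ell$. We have $\mathrm{err}(\mu)\le\delta/G(\{\mu\})\to0$. Lemma 1 therefore gives $\mathrm{KL}_\gamma(\mu,\lambda)\ge1$ on $E\cap\mathrm{Alt}(\mu)$, and $\mathrm{KL}_\gamma(\mu,\lambda)\ge1-\alpha$ wherever $a^*$ is strictly suboptimal. By continuity, the latter holds on all of $\mathrm{Alt}(\mu)$. Hence $|\gamma|\ge T^{(\alpha)}(\mu)$. ∎
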